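# The trust region heuristic QUALEX-MS finds cliques of half the maximum size in almost all graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Busygin's heuristic QUALEX-MS computes stationary points of the Motzkin–Straus objective on a sphere and rounds them by a weighted greedy rule. We prove that on the random graph $G(n,1/2)$, with unit weights and exact arithmetic, it returns a clique of size $(1+o(1))\log_2 n$ with probability tending to one. This is half the optimum. The output has the same size when a clique of up to $n^{1/2-\delta}$ vertices is planted, for fixed $\delta>0$, and the exponent $1/2$ is best possible.

The bound holds simultaneously for all stationary points on spheres of all radii. It also holds for all linear combinations of $o(\log n)$ such points in which cancellation reduces the norm by a factor of at most $n^{o(1)}$. With this rounding, therefore, no rule for selecting stationary points improves asymptotically on the plain greedy algorithm on these graphs.

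*Key words:* maximum clique, Motzkin–Straus theorem, trust region, random graphs, planted clique, local semicircle law

## 1 Introduction

Let $G$ be a simple graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$, and let $N(v)$ be the set of neighbors of $v$. A *clique* is a set of pairwise adjacent vertices, and $\omega(G)$ is the largest size of a clique. Fix a set $P\subseteq V$ of $k$ vertices. In the random graph $G(n,1/2,k)$, all pairs inside $P$ are edges, and every other pair is an edge independently with probability $1/2$. The case $k=0$ is $G(n,1/2)$.

Motzkin and Straus [2] expressed $\omega(G)$ through the maximum of $x^TAx$ on the simplex. Busygin [1] replaced nonnegativity by a ball constraint. For unit vertex weights his program is

$$\max\ x^TAx\quad\text{s.t. }\ \mathbf 1^Tx=1,\quad x^Tx\le r^2. \tag{1}$$

His algorithm QUALEX-MS computes $O(n)$ stationary points of (1), at various radii, and uses each as the weight vector of a greedy heuristic. Its distinctive feature is that it goes beyond the global maximum of (1). Theorem 8 of [1] supports this choice: a maximal clique yields a stationary point whenever all outside vertices have equally many neighbors in it. In the reported experiments, the algorithm solves all twelve `brock` hidden clique benchmarks, and it averages over 96% of the optimum on random weighted graphs with 100 and 200 vertices. The paper ends by asking whether optima can be expressed through a suitable subset of the stationary points.

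For $G(n,1/2)$ the clique number is $(2+o(1))\log_2n$, and the plain greedy algorithm reaches half of it [3]. Karp [4] asked whether a polynomial time algorithm can do better. Negative answers are known for the Metropolis process [5], for low-degree polynomials [6], and for online algorithms with limited look-ahead [7]. Degree-based greedy rules are studied experimentally in [8]. A planted clique can be found from the degrees when $k\ge C\sqrt{n\log n}$ [9], and from an eigenvector when $k\ge C\sqrt n$ [10]. The lower bounds just cited do not cover QUALEX-MS. It reads the whole matrix before choosing a vertex, and it solves nearly singular linear systems with multipliers inside the spectrum.

In this paper we determine the asymptotic performance of the method for unit weights and density $1/2$. Fix $0<\delta<1/2$ and let $k\le n^{1/2-\delta}$. We show that, with probability tending to one, the greedy rounding of *every* stationary point has at most $(1+\delta)\log_2n$ vertices (Theorem 9). For some $\varepsilon_0=\varepsilon_0(\delta)>0$, this remains true for every linear combination of at most $\varepsilon_0\log_2 n$ stationary points with cancellation at most $n^{\varepsilon_0}$. The points and coefficients may be chosen with unlimited computation and with knowledge of a maximum clique.

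The main step is a resampling lemma. If certain edges are redrawn, the resulting graph determines a short list of vectors, one of which closely approximates the chosen combination. The redrawn edges are independent of this list, so we can estimate the probability of each greedy choice. Our spectral input is the local semicircle law of Erdős, Yau and Yin [11]. Lemma 3 is a planted version of the isotropic law of Knowles and Yin [12]. Lemma 5 follows the approach to level repulsion in [13,14]. Stability of eigenvectors under replacement of entries was studied in [15,16].

Section 2 describes the vectors and their rounding. Section 3 contains the spectral estimates, and Section 4 the resampling argument. Section 5 proves the main theorem and shows that its range of $k$ is essentially sharp. Section 6 discusses what remains open.

## 2 The stationary vectors and their greedy rounding

Put $\sigma_{ij}=1$ for adjacent vertices, $\sigma_{ij}=-1$ for distinct nonadjacent vertices, and $\sigma_{ii}=0$. Let

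$$H=n^{-1/2}(\sigma_{ij})=n^{-1/2}(2A+I-\mathbf 1\mathbf 1^T),\qquad \mathbf e=\mathbf 1/\sqrt n .$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the coordinate vectors, and $x_U$ for the restriction of $x$ to $U$.

The Lagrange condition for (1) is $Ax-\mu x\in\mathbb R\mathbf 1$. Hence the following definition covers all stationary points, degenerate or not, at all radii.

**Definition 1** *A vector $y\in\mathbb R^n$ is* stationary *if $y\in\mathbb R\mathbf e$, or if $(H-tI)y\in\mathbb R\mathbf e$ for some real $t$. A nonzero vector $x$ is an* $(s,K)$-combination *if it is a sum of at most $s$ stationary vectors $y_i$ with $\sum_i\|y_i\|\le K\|x\|$.*

The rounding is the procedure New-Best-In Weighted of [1]. We also allow a starting clique, and we allow ties to be broken arbitrarily.

**Algorithm 1 (Greedy run)**

Input: *a graph $G$, a vector $x$, and a possibly empty clique $T$.*

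Output: *a maximal clique.*

1. *Let $C$ be the set of vertices adjacent to all vertices of $T$. If $C$ is empty, output $T$.*
2. *Add to $T$ a vertex $v\in C$ maximizing $x_v+\sum_{j\in N(v)\cap C}x_j$, and go to 1.*

Doubling this expression and subtracting $\sum_{j\in C}x_j$ shows that step 2 maximizes

$$x_v+\sum_{j\in C}\sigma_{vj}x_j. \tag{2}$$

Until the end of the proof of Theorem 9, we fix $0<\delta<1/2$ and take $G=G(n,1/2,k)$ with $k\le n^{1/2-\delta}$ and $n$ large. Set

$$\ell=\log_2n,\quad \gamma=\frac{\delta^2}{20},\quad \varepsilon=\frac{\gamma}{100},\quad D=\Big\lceil\frac3\varepsilon\Big\rceil,\quad \varepsilon_0=\frac{\gamma}{20D},\quad \eta_0=n^{-1-\varepsilon}.$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. A probability is *negligible* if it is $O(2^{-\ell^c})$ for every fixed $c$. An event with negligible complement holds *with overwhelming probability* (w.o.p.). We write $X\prec Y$ if, for every fixed $\tau>0$, we have $|X|\le n^\tau Y$ w.o.p. These estimates are uniform in their parameters, so they permit union bounds over $2^{\ell^{O(1)}}$ cases.

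We use three inequalities for independent uniform signs $\xi_j$.

- Hoeffding's inequality states that $\Pr(\sum_j b_j\xi_j>u\|b\|)\le e^{-u^2/2}$.
- Kolmogorov's converse [18, Lemma 8.1] states that this probability is at least $e^{-(1+o(1))u^2/2}$ if $u\to\infty$ and $u\|b\|_\infty/\|b\|\to0$.
- The Hanson–Wright inequality [17] implies that $\sum_{i\ne j}b_{ij}\xi_i\xi_j\prec(\sum_{i\ne j}|b_{ij}|^2)^{1/2}$.

Call $T\subseteq V$ *small* if $|T|\le(1-\gamma)\ell$. There are at most $2^{\ell^2}$ small sets. Split the common neighbors of $T$ into the set $P_T$ of those in $P$ and the set $U_T$ of the others. Put $n_T=n2^{-|T|}$, which is at least $n^\gamma$ for small $T$. By Chernoff bounds, w.o.p. all small $T$ satisfy

$$n_T/2\le|U_T|\le2n_T,\qquad |P_T|\le6k\,2^{-|T\setminus P|}+n^\varepsilon. \tag{3}$$

For $v\notin T$, define the *score*

$$\phi_{v,T}(x)=\sum_{j\in U_T}\sigma_{vj}x_j .$$

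The following norm controls both coordinates and scores:

$$\|x\|_G=\sqrt n\,\max\Big\{\|x\|_\infty,\ \max_{T\text{ small},\ v\notin T}n_T^{-1/2}|\phi_{v,T}(x)|\Big\}.$$

For every graph, $\|x\|\le\|x\|_G\le n\|x\|$.

## 3 The local semicircle law and its consequences

For $z=t+i\eta$ with $\eta>0$, let

$$m(z)=\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-u^2}}{u-z}\,du,\qquad \Psi(z)=\sqrt{\frac{\operatorname{Im}m(z)}{n\eta}}+\frac1{n\eta}.$$

Then $|m|\le1$. For bounded $z$ we have $\operatorname{Im}m\ge c\eta$ with a constant $c>0$, and so $n^{-1/2}=O(\Psi)$. We need the following special case of [11, Theorem 2.1].

**Theorem 2 (Erdős–Yau–Yin)** *Let $M$ be a symmetric matrix of order $n'\sim n$, with entries $\pm\sqrt{s_{ij}}$ whose signs are independent and uniform for $i\le j$. Suppose that the matrix $(s_{ij})$ has row sums one, nonnegative entries of size $O(1/n)$, and all eigenvalues but one in $[-1/2,1/2]$. Then $\|M\|\le2+o(1)$ w.o.p. For every fixed $\tau>0$,*

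$$\max_{i,j}\big|\big((M-zI)^{-1}-m(z)I\big)_{ij}\big|\prec\Psi(z)$$

*simultaneously for $|t|\le5$ and $n^{-1+\tau}\le\eta\le10$.*

For $S\subseteq V$, let $H_S$ be $H$ with the rows and columns in $S$ deleted. Let $R_S(z)=(H_S-zI)^{-1}$, extended by zeros to an $n\times n$ matrix, and put $R=R_\emptyset$. Call a real vector $w$ *tame* if $\|w\|\le2$ and $\sum_{j\in P}|w_j|\le1$. The vectors $e_j$ and $\mathbf e$ are tame, and so are the columns of $H$.

**Lemma 3** *Let $|S|\le\ell$, and let $w,w'$ be fixed tame vectors with $w_S=0$. Then $\|H_S\|\le3$ w.o.p. For every fixed $\tau>0$,*

$$w^TR_S(z)w'-m(z)w^Tw'\prec\Psi(z) \tag{4}$$

*simultaneously for $|t|\le4$ and $n^{-1+\tau}\le\eta\le4$.*

**PROOF.** Work on $V\setminus S$. Put $n'=n-|S|$, and within this proof let $P$ and $k$ refer to the remaining planted vertices. Let $H^\circ$ be $H_S$ with its $P\times P$ block set to zero, and let $I_P$ be the coordinate projection onto $P$. Then

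$$H_S=H_0+n^{-1/2}\mathbf 1_P\mathbf 1_P^T,\qquad\text{where } H_0=H^\circ-n^{-1/2}I_P .$$

Choose $\alpha,\beta>0$ satisfying

$$\alpha\beta(n'-k)=n,\qquad \alpha\beta k+\beta^2(n'-k-1)=n.$$

Since $k^2\le n$, solving gives $\beta=1+O(\ell/n)$ and $\alpha=1+O(n^{-1/2})$. Let $\Lambda$ be diagonal, with entries $\sqrt\alpha$ on $P$ and $\sqrt\beta$ elsewhere. The variance matrix of $M=\Lambda H^\circ\Lambda$ has row sums one, and it differs from $\mathbf 1\mathbf 1^T/n'$ by $o(1)$ in norm. So Theorem 2 applies to $M$. In particular, $\|H_S\|\le3$ w.o.p.

The integral defining $m$ gives $m(\beta z)-m(z)=O(\ell\operatorname{Im}m(z)/(n\eta))$. This is both $O(\ell\Psi)$ and $o(\operatorname{Im}m)$. Therefore, for $X=(M-\beta zI)^{-1}$, all entries of $X-m(z)I$ are $\prec\Psi$. Next,

$$\Lambda(H_0-zI)\Lambda=M-\beta zI-\zeta I_P,\qquad \zeta=(\alpha-\beta)z+\alpha n^{-1/2}=O(n^{-1/2}).$$

The inverse $Y$ of this matrix satisfies $Y=X+\zeta XI_PY$. As $k|\zeta|=o(1)$, this identity shows first that the entries of $Y$ are bounded. It then shows that the entries of $Y-X$ are $\prec n^{-1/2}(1+k\Psi)=O(\Psi)$. Thus $R_0=(H_0-zI)^{-1}=\Lambda Y\Lambda$ also differs from $mI$ by entries $\prec\Psi$.

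The law of $H_0$ is invariant under conjugation by diagonal sign matrices. Hence $w^TR_0w'$ has the law of $\sum_{i,j}\xi_i\xi_jw_iw'_j(R_0)_{ij}$, with new independent signs $\xi_i$. By the Hanson–Wright inequality, (4) holds for $R_0$ and any fixed vectors of bounded norm.

Finally,

$$R_S=R_0-\frac{R_0\mathbf 1_P\mathbf 1_P^TR_0}{\sqrt n+\mathbf 1_P^TR_0\mathbf 1_P}.$$

The denominator is $\sqrt n+O(k)$ w.o.p., and $w^TR_0\mathbf 1_P\prec1+\sqrt k\,\Psi$ for tame $w$. The correction to (4) is therefore $\prec n^{-1/2}(1+k\Psi^2)=O(\Psi)$. Both sides of (4) are $O(n^2)$-Lipschitz in $z$, so a grid of mesh $n^{-4}$ makes the estimate simultaneous in $z$. □

Taking $w=w'=e_j$ gives $\operatorname{Im}(R_S)_{jj}\le2$ w.o.p. By the spectral decomposition, unit eigenvectors $u$ of $H_S$ then satisfy $\|u\|_\infty\prec n^{-1/2}$. It also follows that, for $\eta\ge n^{-1+\varepsilon}$, at most $4n\eta$ eigenvalues $\lambda_b$ of $H$ lie within $\eta$ of any given point. Summing over dyadic distances, we obtain w.o.p.

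$$\sum_b\frac1{\max\{|\lambda_b-t|,\eta_0\}}\le5n^{1+2\varepsilon}\qquad\text{for all real }t. \tag{5}$$

We now bound the coordinates and scores of all stationary vectors.

**Lemma 4** *Simultaneously for all stationary unit vectors $y$, we have $\|y\|_G\prec1$.*

**PROOF.** We must show that $w^Ty\prec n^{-1/2}$ when $w=e_j$, and when $w=n_T^{-1/2}\sum_{j\in U_T}\sigma_{vj}e_j$ with $T$ small and $v\notin T$. We claim that, in the domain of Lemma 3,

$$\mathbf e^TRw\prec\Psi,\qquad \|Rw\|^2\prec(\operatorname{Im}m+\Psi)/\eta. \tag{6}$$

For $w=e_j$, this follows from (4) and the identity $\|Rw\|^2=\operatorname{Im}(w^TRw)/\eta$.

In the other case, put $S=T\cup\{v\}$. For $q\in S$, let $h_q$ be column $q$ of $H$. We have $w_S=0$, so $(H-zI)R_Sw=w+\sum_{q\in S}(h_q^TR_Sw)e_q$. Hence

$$Rw=R_Sw-\sum_{q\in S}(h_q^TR_Sw)\,Re_q .$$

The vectors $w$ and $h_q$ are independent of $H_S$, and they are tame when (3) holds. Hoeffding's inequality gives $\mathbf e^Tw\prec n^{-1/2}$. By Lemma 3, the vector $R_Sw$ satisfies both bounds in (6), and $h_q^TR_Sw\prec1$. This proves (6).

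Suppose that $(H-tI)y=c\,\mathbf e$ with $|t|\le4$. Fix $0<\tau<1$. By continuity, there is $\eta\in[n^{-1+\tau},4]$ with $n\eta\operatorname{Im}m(t+i\eta)=n^\tau$. At $z=t+i\eta$ we have $\Psi\le2n^{-\tau/2}\operatorname{Im}m$, so (4) gives $\|R\mathbf e\|^2\ge\operatorname{Im}m/(2\eta)$. Since $\|cR\mathbf e\|=\|R(H-tI)y\|\le1$, it follows that $c^2\le2\eta/\operatorname{Im}m$. Now $y=cR\mathbf e-i\eta Ry$, and (6) yields

$$|w^Ty|\le|c|\,|\mathbf e^TRw|+\eta\|Rw\|\prec\sqrt{\eta\operatorname{Im}m}=n^{(\tau-1)/2}.$$

This suffices because $\tau$ is arbitrary.

Every remaining $y$ is proportional to $(I-H/t)^{-1}\mathbf e$ with $4<|t|\le\infty$, a vector of norm at least $4/7$. The function $f(z)=w^T(I-H/z)^{-1}\mathbf e$ is holomorphic for $|z|>3$, including at infinity. On the circle $|z|=4$, (6) and conjugation give $f\prec n^{-1/2}$ wherever $|\operatorname{Im}z|\ge n^{-1/2}$. Since $f'$ is bounded on the circle, the estimate holds on all of it. The maximum principle extends it to $|z|\ge4$. □

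Let $\mathcal N$ be the event that no interval of length $4\eta_0$ contains more than $D$ eigenvalues of $H$.

**Lemma 5** *The event $\mathcal N$ holds w.h.p.*

**PROOF.** Put $\eta=3\eta_0$. If $\|H\|\le3$ and $\mathcal N$ fails, then some interval $[t-\eta,t+\eta]$ with $t\in\eta_0\mathbb Z\cap[-4,4]$ contains more than $D$ eigenvalues. At $z=t+i\eta$ we have $\operatorname{Im}\operatorname{tr}R\ge1/(2\eta)$, so $|R_{vv}|\ge1/(2n\eta)$ for some $v$. The Schur complement formula $1/R_{vv}=-z-h_v^TR_{\{v\}}h_v$ then gives

$$\operatorname{Im}(h_v^TR_{\{v\}}h_v)\le2n\eta .$$

By interlacing, $H_{\{v\}}$ has orthonormal eigenvectors $u_1,\dots,u_D$ with eigenvalues in the interval. Choose them as functions of $H_{\{v\}}$ and $t$. Each $u_i$ contributes at least $(h_v^Tu_i)^2/(2\eta)$ to the left side above. With $q_j=(u_1(j),\dots,u_D(j))^T$, we get

$$Z=\sum_{j\ne v}\sigma_{vj}q_j,\qquad \|Z\|\le\rho:=2n\eta=6n^{-\varepsilon}.$$

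Fix $v$ and $t$, and condition on $H_{\{v\}}$. W.o.p. all $\|q_j\|\le n^{-1/3}$, and hence $\sum_{j\notin P}q_jq_j^T\succeq I/2$. Let $g$ be a standard Gaussian vector in $\mathbb R^D$. Using $|\cos u|\le e^{-u^2/2}$ for $|u|\le1$, we obtain

$$
\begin{aligned}
e^{-1/2}\Pr(\|Z\|\le\rho)&\le\mathbb E\,e^{-\|Z\|^2/(2\rho^2)}
\le\mathbb E_g\prod_{j\notin P}|\cos(g^Tq_j/\rho)|\\
&\le\mathbb E_g\,e^{-\|g\|^2/(4\rho^2)}+\Pr(\|g\|>\rho n^{1/3})=O(\rho^D)=O(n^{-3}).
\end{aligned}
$$

There are only $O(n^{2+\varepsilon})$ choices of $v$ and $t$. □

## 4 The resampling argument

Throughout this section, $x=x(G)$ is a unit $(\varepsilon_0\ell,n^{\varepsilon_0})$-combination. Both $x$ and its summands are arbitrary functions of $G$. By Lemma 4, w.o.p.

$$\|x\|_\infty\le n^{2\varepsilon-1/2}. \tag{7}$$

Put $L=\lceil\ell^2\rceil$. Let $T$ be small, and let $W\subseteq V\setminus T$ have at most $L$ vertices. A *resampling* produces a graph $G'$ by independently redrawing the signs of one of the following sets of pairs:

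(a) all pairs between $W$ and $T$, provided that $W\cap P=\emptyset$;

(b) all pairs between $W$ and $U_T\setminus W$, provided that $|T|\ge\gamma\ell$.

No pair inside $P$ is redrawn. In (b), the pairs meeting $T$ are untouched, so $U_T$ does not change. In both cases $G'$ has the same law as $G$. Given either graph, the signs of the redrawn pairs in the other are independent and uniform. Primes will denote objects belonging to $G'$.

**Lemma 6** *One can assign to every graph $\Gamma$ a list $\mathcal X(\Gamma)$ of at most $2^{\gamma\ell^2}$ vectors so that the following holds w.o.p. for each resampling. If $G$ satisfies $\mathcal N$, then some $x'\in\mathcal X(G')$ satisfies*

$$\|x-x'\|_G\le n^{-\gamma/4},\qquad \|x-x'\|_{G'}\le n^{-\gamma/4}. \tag{8}$$

**PROOF.** Fix an orthonormal eigenbasis for each graph. Write $(\lambda_b,u_b)$ and $(\lambda'_a,u'_a)$ for the eigenpairs of $H$ and $H'$. Let $y$ be some $u_b$ or a normalized summand of $x$, and let $u'$ be some $u'_a$. We first show that w.o.p.

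$$|u'^T(H'-H)y|\le\kappa:=n^{-1-\gamma/3}. \tag{9}$$

In case (a), the left side is $\prec n^{-3/2}$ by Lemma 4. In case (b),

$$\sqrt n\,u'^T(H'-H)y=\sum_{v\in W}\ \sum_{j\in U_T\setminus W}(\sigma'_{vj}-\sigma_{vj})\big(u'(v)y(j)+y(v)u'(j)\big).$$

Each of the four sums over $j$ of

$$\sigma_{vj}y(j),\qquad \sigma'_{vj}u'(j),\qquad \sigma'_{vj}y(j),\qquad \sigma_{vj}u'(j)$$

is $\prec\sqrt{n_T/n}\le n^{-\gamma/2}$. The first two differ from scores by at most $L$ terms, so Lemma 4 applies. For the last two, use Hoeffding's inequality conditionally on $G$ and on $G'$, respectively. Since $u'(v),y(v)\prec n^{-1/2}$, we obtain (9).

From now on assume (9) and $\mathcal N$. Assume also, for both graphs, (5), the bound $\|H\|\le 3$, and the bound $n^\varepsilon$ in Lemma 4. Taking $y=u_b$ in (9) gives

$$|u_b^Tu'_a|\le\min\{1,\ \kappa/|\lambda'_a-\lambda_b|\}. \tag{10}$$

As $\kappa\le\eta_0$, (5) implies $\sum_b|u_b^Tu'_a|\le5n^\varepsilon$. Consequently,

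$$\|u'_a\|_G\le5n^{2\varepsilon},\qquad \|u'_a\|_{G'}\le5n^{2\varepsilon}. \tag{11}$$

Suppose that $|\lambda'_a-t|\le\eta_0$. By (5) and (10), the sum of $|u_b^Tu'_a|$ over all $b$ with $|\lambda_b-t|>2\eta_0$ is at most $5\kappa n^{1+2\varepsilon}=o(1)$. So at least half the squared norm of $u'_a$ lies in the span of the other $u_b$. By $\mathcal N$, that span has dimension at most $D$. Thus, for every $t$, there are at most $2D$ such indices $a$.

For $t$ in the grid $n^{-2}\mathbb Z\cap[-n^3,n^3]$, let $F_t$ be spanned by $\mathbf e$, by the $u'_a$ with $|\lambda'_a-t|\le\eta_0$, and by

$$\sum_{a:\ |\lambda'_a-t|>\eta_0}\frac{\mathbf e^Tu'_a}{\lambda'_a-t}\,u'_a .$$

This space depends only on $G'$ and $t$. Under our assumptions its dimension is at most $2D+2$.

Let $y$ be a normalized summand of $x$. If $y\in\mathbb R\mathbf e$, it lies in every $F_t$. Otherwise $(H-t_0I)y=c\,\mathbf e$ for some $t_0$ and $c$. If $|t_0|>n^3$, then $y$ is within Euclidean distance $3n^{-3}$ of $\mathbb R\mathbf e$. If $|t_0|\le n^3$, choose a grid point $t$ within $n^{-2}$ of $t_0$. By (9),

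$$(\lambda'_a-t)\,y^Tu'_a=c\,\mathbf e^Tu'_a+r_a,\qquad |r_a|\le2\kappa .$$

It follows that

$$y-\sum_{a:\ |\lambda'_a-t|>\eta_0}\frac{r_a}{\lambda'_a-t}\,u'_a\ \in\ F_t .$$

By (5) and (11), the subtracted sum is at most $50n^{4\varepsilon-\gamma/3}$ in both graph norms. Now add up the summands of $x$, and put $s=\lfloor\varepsilon_0\ell\rfloor$. We obtain a vector in some $F_{t_1}+\dots+F_{t_s}$ whose distance from $x$, in both graph norms, is at most $50n^{5\varepsilon-\gamma/3}=o(n^{-\gamma/4})$.

To define $\mathcal X(G')$, consider every $s$-tuple of grid points with all $\dim F_{t_i}\le2D+2$. For each, include a Euclidean $n^{-2}$-net of the ball of radius 2 in $F_{t_1}+\dots+F_{t_s}$. This gives (8), and the nets can be chosen with total size at most

$$(3n^5)^s(5n^2)^{(2D+2)s}\le n^{20Ds}\le2^{\gamma\ell^2}.\qquad\square$$

The error in (8) is useful only if $x$ is not too small on the candidate set. Put $\nu_T=\|x_{U_T}\|$.

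**Lemma 7** *W.h.p., $\nu_T^2\ge n^{-6\varepsilon}n_T/n$ for all small $T$.*

**PROOF.** Fix $T$. Let $\mathcal B$ be the event that $\mathcal N$ and (7) hold but the inequality fails. Call $j$ *heavy* if $|x_j|\ge1/(2\sqrt n)$. Heavy vertices carry at least $3/4$ of the squared norm of $x$. By (7), at least $n^{1-4\varepsilon}/2$ of them lie outside $P\cup T$.

Choose a uniform $L$-subset $W$ of $V\setminus(P\cup T)$ and apply resampling (a). Given $G\in\mathcal B$, with probability at least

$$\big(n^{-4\varepsilon}2^{-|T|}/3\big)^L$$

all vertices of $W$ are heavy and belong to $U'_T$. If this happens and $x'$ satisfies (8), then $W$ is contained in

$$Y=\{j\in U'_T:\ |x'_j|\ge1/(3\sqrt n)\}.$$

Every $j\in Y\setminus W$ lies in $U_T$ and has $|x_j|\ge1/(4\sqrt n)$. Hence $|Y|\le16n\nu_T^2+L\le17n^{-6\varepsilon}n_T$.

The law of $G'$ is the same for every $W$, so $W$ is independent of $G'$. The probability that some $x'\in\mathcal X(G')$ gives a set $Y\supseteq W$ of this size is therefore at most

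$$2^{\gamma\ell^2}\big(18n^{-6\varepsilon}2^{-|T|}\big)^L .$$

Comparing the two estimates gives

$$\Pr(\mathcal B)\le2^{\gamma\ell^2}(54n^{-2\varepsilon})^L+n^{2L}\pi_n=2^{-\Omega(\ell^3)},$$

where $\pi_n$ is the negligible failure probability in Lemma 6. A union bound over $T$ and Lemma 5 finish the proof. □

Suppose that (3), (7) and the conclusion of Lemma 7 hold. For small $T$ we then have

$$\|x\|_\infty\le n^{5\varepsilon}n_T^{-1/2}\nu_T\le n^{-\gamma/3}\nu_T. \tag{12}$$

If $x'$ satisfies (8), then also, uniformly in $T$ and $v$,

$$|\phi_{v,T}(x-x')|+|\phi'_{v,T}(x-x')|+\|(x-x')_{U_T}\|=o(\nu_T). \tag{13}$$

Next we show that the largest score is nearly as large as it would be for independent weights. Put $\theta_T=\sqrt{2\ln n_T}$.

**Lemma 8** *W.h.p., every small $T$ with $|T|\ge\gamma\ell$ satisfies*

$$\max_{v\in U_T}\phi_{v,T}(x)\ge(1-\gamma)\theta_T\nu_T .$$

**PROOF.** Fix $T$. Let $\mathcal B$ be the event that $\mathcal N$, (3), (7) and the conclusion of Lemma 7 hold, but this inequality fails. Whenever $|U_T|\ge n_T/2$, choose a uniform $L$-subset $W$ of $U_T$ and apply resampling (b).

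Given $G\in\mathcal B$ and $W$, the sums $\sum_{j\in U_T\setminus W}\sigma'_{vj}x_j$, for $v\in W$, are independent. By (12), each has variance $(1-o(1))\nu_T^2$. By (12) and Kolmogorov's inequality, each exceeds $(1-\gamma/2)\theta_T\nu_T$ with probability at least

$$n_T^{-(1+o(1))(1-\gamma/2)^2}\ge n_T^{-1+\gamma/2}.$$

Suppose that all $L$ sums exceed this level and that $x'$ satisfies (8). For $v\in W$, the score $\phi'_{v,T}(x)$ differs from the corresponding sum by at most $L\|x\|_\infty=o(\nu_T)$. For $v\in U_T\setminus W$, it differs from $\phi_{v,T}(x)$ by at most $2L\|x\|_\infty$. By (13), $W$ therefore consists of the $L$ vertices of $U_T$ with the largest values of $\phi'_{v,T}(x')$.

Thus $W$ is one of at most $2^{\gamma\ell^2}$ sets determined by $G'$. But given $G'$, the set $W$ is still uniform among at least $(n_T/(2L))^L$ possibilities. Hence

$$\Pr(\mathcal B)\le2^{\gamma\ell^2}\big(2Ln_T^{-\gamma/2}\big)^L+n^L\pi'_n=2^{-\Omega(\ell^3)}.$$

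Here $\pi'_n$ is the sum over $W$ of the failure probabilities in Lemma 6, which is negligible. A union bound over $T$ completes the proof. □

## 5 The QUALEX-MS algorithm on random graphs

By Lemma 8, a vertex must have an unusually large score to be chosen. By Lemma 6, we can multiply the probabilities of such scores along a run. This leads to the main result.

**Theorem 9** *For every fixed $0<\delta<1/2$ there is $\varepsilon_0>0$ such that, for $k\le n^{1/2-\delta}$, the following holds w.h.p. in $G(n,1/2,k)$. Run Algorithm 1 with any $(\varepsilon_0\log_2n,\ n^{\varepsilon_0})$-combination, any starting clique of at most $\varepsilon_0\log_2n$ vertices, and any tie-breaking. Then the output $Q$ satisfies*

$$(1-\delta)\log_2n\le|Q|\le(1+\delta)\log_2n,\qquad |Q\cap P|\le\delta\log_2n .$$

**PROOF.** By (3), no small clique is maximal. This gives the lower bound.

For each graph, let $x(G)$ be a unit combination that admits a run violating one of the upper bounds, if there is such a combination. Otherwise let $x(G)=\mathbf e$. We may assume $\mathcal N$, (3), (7), the conclusions of Lemmas 7 and 8, and the conclusion of Lemma 6 for all $T$ and $W$.

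Suppose that a violating run exists. List its vertices as $v_1,v_2,\dots$, with the starting clique first. Put $T_i=\{v_1,\dots,v_i\}$, and abbreviate the subscript $T_i$ to $i$. In particular, $n_i=2^{\ell-i}$. Let $r$ be the least index for which

$$r\ge(1+\delta)\ell\qquad\text{or}\qquad p:=|T_r\cap P|\ge\delta\ell/2. \tag{14}$$

Then $r\le2\ell$ and $p\le\delta\ell/2+1$. Put $i_0=\lceil\gamma\ell\rceil<r$ and

$$J=\{i:\ i_0\le i<r,\ \ i\le(1-\gamma)\ell\}.$$

For $i\in J$ we have $|T_i\cap P|<\delta\ell/2$. Thus (3) gives $|P_i|\le6n^{-\delta/2}\sqrt{n_i}+n^\varepsilon$, and (12) gives $(1+|P_i|)\|x\|_\infty=o(\nu_i)$. So, for every candidate $v$, expression (2) differs from $\phi_{v,i}(x)$ by $o(\nu_i)$. Since $v_{i+1}$ maximizes (2), Lemma 8 implies

$$\phi_{v_{i+1},i}(x)\ge(1-\gamma-o(1))\theta_i\nu_i .$$

Apply resampling (b) with $T=T_{i_0}$ and $W=\{v_{i_0+1},\dots,v_r\}$. By (8), (12) and (13), some $x'\in\mathcal X(G')$ satisfies

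$$\sum_{j\in U_i\setminus W}\sigma_{v_{i+1}j}\,x'_j>(1-2\gamma)\,\theta_i\,\|x'_{U_i\setminus W}\|\qquad\text{for all }i\in J. \tag{15}$$

It remains to show that w.h.p. no sequence with such $r$ and $p$ forms a clique and satisfies (15) for a vector in its list.

Fix a sequence and condition on its graph $G'$. This determines the list. It also determines whether the sequence is a clique, because no pair of its vertices was redrawn. The original signs between $W$ and $U_{i_0}\setminus W$ remain independent and uniform. Expose them in the order $v_{i_0+1},v_{i_0+2},\dots$. The set $U_i\setminus W$ is known before the signs at $v_{i+1}$ are exposed. For fixed $x'$, Hoeffding's inequality therefore bounds the probability of (15) by

$$\prod_{i\in J}e^{-(1-2\gamma)^2\theta_i^2/2}\le\prod_{i\in J}n_i^{-1+4\gamma}.$$

The expected number of ordered cliques with $r$ vertices, exactly $p$ of them planted, is at most

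$$2^rn^{r-p}k^p\,2^{-\binom r2+\binom p2}\le2^rn^{-p/2}\prod_{i=0}^{r-1}n_i .$$

Here we used $k2^{(p-1)/2}\le\sqrt n$.

Multiply the last two bounds by the list size $2^{\gamma\ell^2}$ and take binary logarithms. Up to $O(\ell)$, the indices $i<i_0$ contribute at most $\gamma\ell^2$, those in $J$ at most $4\gamma\ell^2$, and those with $(1-\gamma)\ell<i\le\ell$ at most $\gamma\ell^2$. Each index $i>\ell$ contributes $\ell-i$. The total is at most

$$7\gamma\ell^2-\tfrac12\max\{r-\ell,0\}^2-\tfrac12p\ell+O(\ell).$$

By (14), one of the subtracted terms is at least $\delta^2\ell^2/2=10\gamma\ell^2$. Summing over the $O(\ell^2)$ choices of $r$ and $p$ gives a probability tending to zero. □

**Corollary 10** *Fix $\delta_0>0$ and let $0\le k\le n^{1/2-\delta_0}$. With unit weights and exact arithmetic, QUALEX-MS w.h.p. returns a clique of size $(1+o(1))\log_2n$ in $G(n,1/2,k)$. In particular, it returns $(1/2+o(1))\,\omega(G)$ vertices for almost all graphs $G$.*

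**PROOF.** W.h.p. all degrees lie between $n/3$ and $3n/4$, and $\omega(G)\le k+2\ell<n/3$. The preprocessing of [1] deletes a vertex only if its closed neighborhood is smaller than a known clique. It preselects a vertex only if that vertex has at most one non-neighbor. So it leaves $G$ unchanged.

The preliminary heuristics are runs of Algorithm 1 with $x=\mathbf 1$ and at most one starting vertex. The remaining runs, in steps 9 and 10 of [1, Algorithm 4], use stationary points of (1). Theorem 9 applies to all these runs for every sufficiently small $\delta$. The last assertion follows from the value of $\omega(G(n,1/2))$ [3]. □

The exponent $1/2$ cannot be increased. This is Kučera's degree argument [9], which we check along the whole greedy run.

**Proposition 11** *If $12\sqrt{n\ln n}\le k\le n/4$, then QUALEX-MS with unit weights w.h.p. returns $P$ in $G(n,1/2,k)$.*

**PROOF.** The preprocessing again changes nothing. W.h.p. every $v\notin P$ satisfies $\sum_{j\in P}\sigma_{vj}\le k/2$. A clique containing such a vertex has at most $3k/4+2\ell<k$ vertices, so $P$ is the unique maximum clique.

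W.h.p. $|U_T|\le2n2^{-i}$ for all $T$ of size $i\le\ell/2$. Under this bound, Hoeffding's inequality gives

$$\Pr\big(|\phi_{v,T}(\mathbf 1)|>\sqrt{8n\ln n}\big)\le2n^{-2^{i+1}}\le2n^{-i-2}.$$

There are at most $n^{i+1}$ choices of $v$ and $T$. For larger $T$, we have $|U_T|\le4\sqrt n$ by inclusion. Thus w.h.p. all scores of $\mathbf 1$ are at most $\sqrt{8n\ln n}$ in absolute value.

Consider the run with $x=\mathbf 1$ from the empty clique. As long as $T\subsetneq P$, the value of (2) for a planted candidate exceeds that for an unplanted one by at least $k/2-1-2\sqrt{8n\ln n}>0$. So this run outputs $P$. □

## 6 Remarks and conclusions

On $G(n,1/2)$, the ratio $1/2$ cannot be raised by changing the radii, by examining more multipliers, or by searching degenerate eigenspaces more thoroughly, as long as the greedy rounding is kept. Theorem 9 also limits the program proposed at the end of [1]. A linear combination that beats this ratio by a constant must use $\Omega(\log n)$ stationary points or polynomially large cancellation. Enumerating subsets of logarithmic size from $n$ points takes $n^{\Omega(\log n)}$ steps. Up to a constant in the exponent, that is the cost of finding a maximum clique of a random graph exhaustively.

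These statements are asymptotic and do not conflict with the experiments in [1]. The `brock` graphs come from another distribution, and their hidden cliques have between $0.8\sqrt n$ and $1.7\sqrt n$ vertices.

We have not determined the exact planted threshold within the range $n^{1/2+o(1)}$, or whether $O(\log n)$ stationary points can lead the rounding to a maximum clique. The proof does not cover unrestricted cancellation, nonlinear functions of the stationary points, or other rounding rules. For other densities or unequal weights, the first task would be to replace Lemma 3, whose proof uses the symmetry of the edge signs and their nearly constant variances.
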